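\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}

\title{Recovering a Community When the Rest of the Graph Is Adversarial:\\ The Exponent $5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic block model, a community holding an $\alpha$ fraction of the vertices can be recovered efficiently at signal-to-noise ratio about $\alpha^{-2}$, however many small communities surround it. We study the same task when an adversary sees the edges of the community and then builds the rest of the graph. Exhaustive search still works at ratio about $\alpha^{-2}$, whereas the efficient algorithm of Charikar, Steinhardt and Valiant [STOC 2017] needs $\alpha^{-3}$.

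We show that efficient algorithms reach the exponent $5/2$. In dense graphs, for every $\eps>0$, we give a polynomial-time algorithm at ratio $\alpha^{-5/2-\eps}$ that allows $\alpha$ to be as small as $n^{-c(\eps)}$. In graphs of constant average degree, with $\alpha$ fixed, ratio $O(\alpha^{-5/2})$ suffices. The dense algorithm also tolerates a perturbation of the community's edges whose spectral norm is far below that of the noise. With this perturbation allowed, we prove that ratio $\alpha^{-5/2+\eps}$ is not enough in polynomial time, assuming the hardness of non-Gaussian component analysis with subquadratically many samples.
\end{abstract}

\section{Introduction}
In the stochastic block model (SBM), $n$ vertices are split into hidden clusters. Two vertices are adjacent with probability $p$ if they share a cluster and with probability $q<p$ otherwise. Classical recovery algorithms need every cluster to be large, an obstacle that Ailon, Chen and Xu \cite{ACX} named the \emph{small cluster barrier}. Mukherjee, Peng and Zhang \cite{MPZ} removed it. They recover a cluster once the largest one has size $s=\widetilde\Omega(\sqrt{pn}/(p-q))$, with no condition on the number or the sizes of the others. Zurek and Chen \cite{ZC} later did this with a semidefinite program. In terms of
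\[
\alpha=s/n,\qquad \mathrm{SNR}=(p-q)^2n/p,
\]
the condition is $\mathrm{SNR}=\widetilde\Omega(\alpha^{-2})$, the scale of the Kesten--Stigum threshold.

These results are steps towards a broader goal: whether a community can be found should depend on that community alone. They still assume that the rest of the graph comes from a block model with the same $p$ and $q$. In \cite{MPZ} this is what makes the eigenvalues of the expected adjacency matrix decay, so that small clusters can be treated as noise. The following model, which goes back to \cite{FK,CSV}, drops the assumption.

\begin{definition}[A community in an adversarial graph]\label{def:model}
Let $|V|=n$ and let $S\subseteq V$ be a hidden set of size $s$. Independently, each pair inside $S$ is an edge with probability $p$, and each pair between $S$ and $V\setminus S$ is an edge with probability $q<p$. An adversary sees these edges and chooses the graph on $V\setminus S$.

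In the \emph{perturbed} model the adversary may also flip pairs that touch $S$, provided that the matrix $\Delta\in\{0,\pm1\}^{S\times V}$ of changes has spectral norm at most $\alpha^3\sqrt n$.
\end{definition}

For comparison, the random noise in a dense graph has spectral norm $\Theta(\sqrt n)$. The algorithm is given the graph and $s,p,q$. Since the adversary can plant about $1/\alpha$ copies of $S$, the aim is to output $O(1/\alpha)$ sets, one of which is close to $S$.

Charikar, Steinhardt and Valiant \cite{CSV} do this in polynomial time when $\mathrm{SNR}\gg\alpha^{-3}\log(2/\alpha)$. The same authors \cite{SCV} showed that $\mathrm{SNR}\gg\alpha^{-2}\log(2/\alpha)$ suffices with exponential time. This leaves two questions.
\begin{enumerate}
\item \emph{Can an efficient algorithm beat the exponent $3$?}
\item \emph{Can it reach the exponent $2$, as it does when the rest of the graph consists of small clusters?}
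\end{enumerate}

\subsection{Our contributions}
The answer to the first question is yes. In the perturbed model, and under a hardness conjecture, the answer to the second is no. The two bounds meet at $5/2$. Throughout, ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$, for every adversary.

\subsubsection{Algorithms}
\begin{theorem}[Dense graphs]\label{thm:dense}
For every $\eps>0$ there are $C_0,c_0>0$ and a polynomial-time algorithm with the following guarantee in the perturbed model. Suppose that $\alpha\ge n^{-c_0}$ and
\[
(p-q)^2n\ \ge\ C_0\,\alpha^{-5/2-\eps}.
\]
Then the algorithm outputs $O(1/\alpha)$ sets, and with high probability one of them, $T$, satisfies
\[
|T\triangle S|/s=O\Big(\frac{1}{\alpha^2(p-q)^2n}\Big).
\]
If moreover $\Delta=0$ and $(p-q)^2s\ge C_0\log n$, then one of the sets is exactly $S$.
\end{theorem}

The theorem holds for all $p$ and $q$, but it makes no use of sparsity. The next one treats constant degrees, the usual setting of the Kesten--Stigum threshold. It loses neither an $\eps$ nor a logarithm.

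\begin{theorem}[Sparse graphs]\label{thm:sparse}
For every $\gamma\in(0,1)$ there is $C_0$ such that the following holds in the unperturbed model. Fix $a>b\ge0$ and $\alpha$, let $p=a/n$ and $q=b/n$, and suppose that
\[
(a-b)^2/a\ \ge\ C_0\,\alpha^{-5/2}.
\]
Then an algorithm with running time $\exp(a^{O(1)})\,n^{O(1)}$ outputs at most $2/\alpha$ sets of size $s$. With high probability one of them contains at least $(1-\gamma)s$ vertices of $S$.
\end{theorem}

\subsubsection{A matching lower bound}
We assume that a hidden direction in $\R^d$, along which the data have the first three moments of a Gaussian, cannot be detected efficiently from $d^{2-\Omega(1)}$ samples. Conjecture~\ref{conj} is the precise statement.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $\eps\in(0,1/2)$ and a sufficiently small $c>0$. There is $p=p(n)$ with $(p-1/2)^2n=\Theta(n^{c(5/2-\eps)})$ for which no polynomial-time algorithm solves the following task. In the perturbed model with $q=1/2$ and any $\alpha\in[n^{-c}/2,2n^{-c}]$, output a list that with high probability contains a set $T$ with $|T\triangle S|\le s/2$.
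\end{theorem}

Table~\ref{tab} restates the picture in terms of cluster sizes. It applies in particular to the graph of answers of a faulty oracle with bias $\delta$, as studied in \cite{MPZ}, when the oracle may lie at will about pairs outside $S$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Rest of the graph & Time & Recoverable size & Reference\\
\midrule
small clusters & polynomial & $n^{1/2}\delta^{-1}$ & \cite{MPZ,ZC}\\
adversarial & exponential & $n^{1/2}\delta^{-1}$ & \cite{SCV}\\
adversarial & polynomial & $n^{2/3}\delta^{-2/3}$ & \cite{CSV}\\
adversarial & polynomial & $n^{3/5}\delta^{-4/5}$ & Theorems~\ref{thm:dense} and \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Dense graphs with $\delta=p-q$ and $s\ge n^{1-c_0}$, up to logarithms and factors $(n/s)^{\eps}$.}\label{tab}
\end{table}

\subsection{Our techniques}
Let $Y$ be the centered adjacency matrix of a dense graph and let $\theta=(p-q)s$. The indicator $\one_S$ is an approximate eigenvector of $Y$ with eigenvalue $\theta$. The adversary hides it by creating many more such eigenvectors.

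\paragraph{Where $5/2$ comes from.} The algorithm of \cite{CSV} uses the fact that the $s\times n$ noise matrix of $S$ has norm $O(\sqrt n)$. More is true: its rows are nearly orthogonal, so that their Gram matrix is within $O(\sqrt{sn})$ of a multiple of the identity. A decoy eigenvector contributes about $\alpha\theta^2$ to the Gram matrix of a typical set of $s$ rows. So $S$ stands out from typical sets when $\alpha\theta^2\gg\sqrt{sn}$, that is, when $\mathrm{SNR}\gg\alpha^{-5/2}$.

\paragraph{High-level idea of the algorithms.} We keep a relaxed solution $P$ for $\one_S\one_S^\top$. If no row of $P$ correlates with $S$, we compute a linear test that separates $P$ from the truth. There are two cases. If the covariance of $P$ has a substantial low-rank part, then $P$ violates a bound on the higher moments of low-dimensional projections of the noise. Otherwise we sample sign vectors from the covariance and use them as decoys in the Gram test above. Then $P$ can pass only if many rows of $Y$ have unusually \emph{little} energy on entrywise products of pairs of decoys.

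The main observation is that the adversary cannot arrange this for the rows of $S$. From $r$ vectors one gets $r^2$ products, but the adversary has only $nr$ parameters with which to choose the vectors. In sparse graphs a simpler fact takes the place of this count: the number of common neighbors of two vertices is nonnegative.

\paragraph{The lower bound.} Given a random subspace that contains a hidden vector, we make it the top eigenspace of a random matrix. We then deform the bulk of the spectrum so that its first few moments are again those of a Gaussian matrix. Below the exponent $5/2$, any fixed $s$ rows of the resulting noise are close to Gaussian.

\subsection{Other related work}
For cliques ($p=1$) much more is known. McKenzie, Mehta and Trevisan \cite{MMT} obtain the exponent $3$. Buhai, Kothari and Steurer \cite{BKS}, B{\l}asiok et al.\ \cite{BBKS}, and Guruswami and Wang \cite{GW} approach clique size $\sqrt n$ for $q=1/2$. Their arguments need statistics of a few rows to be informative, which fails at the weak signals considered here. Hopkins et al.\ \cite{HHMRS} reach the Kesten--Stigum threshold when only a small fraction of the edges is corrupted. The algorithm of \cite{CSV} also covers directed graphs, while ours use the symmetry of $Y$.

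We borrow several ideas. Lemma~\ref{lem:low} uses the sum-of-squares moment method of \cite{HL,KSS}. Rounding from one row of a moment matrix follows \cite{MMT,BKS}, and relying on properties that hold but cannot be certified follows \cite{BBKS}. The search in Section~\ref{sec:sparse} is modeled on weak regularity \cite{FrK} and global correlation rounding \cite{BRS}. Intersections of independent copies of a solution were used in \cite{BHK} to find independent sets in expanders. The reduction is a form of spectral planting \cite{BBKMW}, and planted vectors served as hard instances for robust sparse PCA in \cite{dKNS}. The recursion in Lemma~\ref{lem:stein} is an analogue on the rotation group of Fathi's higher-order Stein kernels \cite{Fathi}.

\paragraph{Layout of the paper.} Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:dense}, \ref{sec:sparse} and \ref{sec:lower} prove the three theorems, and Section~\ref{sec:conc} lists open problems.

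\section{Preliminary Notations and Tools}\label{sec:prelim}
Write $k=1/\alpha$, $\delta=p-q$ and $\theta=\delta s$. Put $p$ on the diagonal of the adjacency matrix, subtract $q$ from every entry, and call the result $Y$. Its rows in $S$ are
\[
Y_u=\delta\one_S+E_u,\qquad E=E^0+\Delta\in\R^{S\times V}.
\]
The entries of $E^0$ are centered, lie in $[-1,1]$, and are independent up to the symmetry of the $S\times S$ block.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The matrix $M^\off$ is $M$ with its diagonal set to zero, and $D_B=\mathrm{diag}(\one_B)$. For a vector $m$, $m(U)=\sum_{u\in U}m_u$. The letters $C,c$ denote positive constants that may change from line to line. We ignore numerical errors, since all our inequalities have inverse-polynomial slack. Standard concentration inequalities and Grothendieck's inequality can be found in \cite{Ver}.

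Let $\Top(x)$ be the set of the $s$ largest coordinates of $x$. It contains, or is contained in, every superlevel set of $x$. So it misses at most as many vertices of $S$ as any such set misclassifies. In particular,
\begin{equation}\label{eq:top}
|S\setminus\Top(x)|\le 4\|x-\delta\one_S\|^2/\delta^2 .
\end{equation}

\begin{theorem}[Robust mean estimation]\label{thm:mean}
Suppose that a $\beta$ fraction of a given set of points has mean $\mu$ and covariance at most $\sigma^2I$. Given $\beta$ and $\sigma$, one can compute in polynomial time:
\begin{enumerate}
\item[(a)] $O(1/\beta)$ vectors, one of which is within $O(\sigma\log(2/\beta)/\sqrt\beta)$ of $\mu$ \cite{CSV,DKK};
\item[(b)] if $\beta\ge3/4$, a single vector within $O(\sigma\sqrt{1-\beta})$ of $\mu$ \cite{SCV}.
\end{enumerate}
\end{theorem}

The next lemma shortens any list, in the spirit of the covering argument of \cite{SCV}.

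\begin{lemma}[Pruning]\label{lem:prune}
Suppose that for every set $T$ of size $s$, at most $\alpha s/8$ vertices $u\in S$ have $|(E\one_T)_u|\ge\gamma\theta$. Suppose that a list of sets of size $s$ contains one with $|T\cap S|\ge(1-\gamma)s$. Then we can efficiently select at most $2/\alpha$ of its sets, one of which has $|T\cap S|\ge(1-3\gamma)s$.
\end{lemma}
\begin{proof}
Say that $T$ \emph{covers} $u$ if $(Y\one_T)_u\ge(1-2\gamma)\theta$. Scan the list, and keep $T$ if it covers at least $s/2$ vertices not covered by the sets kept so far. At most $2/\alpha$ sets are kept.

For $u\in S$ we have $(Y\one_T)_u=\delta|T\cap S|+(E\one_T)_u$. If every kept set had $|T\cap S|<(1-3\gamma)s$, together they would cover at most $s/4$ vertices of $S$. The good set covers at least $7s/8$ vertices of $S$, so it would have been kept, a contradiction.
\end{proof}

\section{The algorithm in dense graphs}\label{sec:dense}
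Let $\lambda=\theta^2/n$. The hypothesis of Theorem~\ref{thm:dense} reads $\lambda\ge C_0k^{1/2+\eps}$. Fix a power of two $j\ge\max(2,4/\eps)$ and put
\[
\xi=k^{-56},\qquad \omega=\alpha^{1/4}\sqrt s,\qquad c_0=1/(56j).
\]
Constants in this section may depend on $j$ but not on $C_0$. Hoeffding's inequality and a union bound over nets show that, with high probability,
\begin{equation}\label{eq:basic}
\|E^0\|,\|E\|\le C\sqrt n,\qquad \|E^0_{S\times S}\|\le C\sqrt s,\qquad \max_{|T|=s}\|E\one_T\|\le Cs\sqrt{\log 2k}.
\end{equation}

A \emph{pseudo-expectation} $\pE$ is a linear functional on polynomials of degree at most $4j$ in variables $(w_v)_{v\in V}$. It satisfies $\pE1=1$, is nonnegative on squares, and respects the equations $w_v^2=w_v$ and $\sum_vw_v=s$. Let $\K$ be the convex set of matrices $P=\pE ww^\top$. One can project onto $\K$ in time $n^{O(j)}$. The set $\K$ contains $X^*=\one_S\one_S^\top$. Every $P\in\K$ has entries in $[0,1]$, and its diagonal $m$ satisfies $P\succeq mm^\top$, $P\one=sm$ and $m(V)=s$.

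For $B\subseteq V$ and $v\in V$ define the linear functions
\[
\psi_B(X)=\tr\big((YD_B-\theta I)X(YD_B-\theta I)^\top\big),\qquad \beta_v(X)=Y_v^\top X^\off Y_v .
\]
Algorithm~\ref{alg:main} repeatedly moves $P$ against the linear function returned by Algorithm~\ref{alg:test}. The constant $C_1$ is fixed in Lemma~\ref{lem:sep}.

\begin{algorithm}[ht]
\caption{\textsc{Recover}}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\mathcal I=\{V\}$ and pick any $P\in\K$. If $\lambda\ge k^2$, skip the loop.
\For{$n^{10}+1$ rounds}
\State For each row of $P$ and each $i\le n$, add the set of its $i$ largest coordinates to $\mathcal I$.
\State Let $\phi=\textsc{Test}(P)$. Replace $P$ by the Frobenius projection of $P-n^{-8}\nabla\phi$ onto $\K$.
\EndFor
\State For each $I\in\mathcal I$ and each possible value of $|I\cap S|$, apply Theorem~\ref{thm:mean}(a) to $(Y_u)_{u\in I}$. List $\Top(x)$ for every output $x$.
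\State Prune the list by Lemma~\ref{lem:prune} with $\gamma=1/20$.
\State For each remaining $T$, apply Theorem~\ref{thm:mean}(b) to $(Y_u)_{u\in T}$ and output $\Top$ of the result.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Test}$(P)$: a linear function $\phi$ that separates $P$ from $X^*$}\label{alg:test}
\begin{algorithmic}[1]
\State\label{t1} If $\sum_u\|P_u\|>\omega s$, return $\phi(X)=\sum_{u:P_u\ne0}\ip{X_u,P_u}/\|P_u\|$.
\State\label{t2} If $\psi_V(P)>C_1ns$, return $\psi_V$.
\State Let $H$ be the part of $P-mm^\top$ with eigenvalues at most $\xi s$, and let $L=P-H$.
\State Let $e_u^2=((Y-\theta I)P(Y-\theta I))_{uu}$. Call $u$ \emph{regular} if $m_u\ge\alpha/8$, $\|P_u\|\le8\omega m_u$ and $e_u^2\le8C_1nm_u$.
\State Let $U_1$ be the regular vertices with $L_{uu}\ge200\sqrt\alpha\,m_u$, and let $U_2$ be the other regular vertices.
\State\label{t3} If $m(U_1)\ge s/4$, return $\phi(X)=\sum_{u\in U_1}\big(X_{uu}(YL)_{uu}-\delta\ip{X_u,L_u}\big)/\sqrt{L_{uu}}$.
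\State\label{tq} For $g\sim N(0,H)$ let $x=\one_{U_2}\circ\mathrm{sign}(g)$. Compute $Q=\Ex xx^\top$ by the arcsine formula.
\State\label{t4} Let $B=\{v:\beta_v(H\circ Q)\ge-\sqrt\alpha\,s\}$. If $\psi_B(P)>C_1ns$, return $\psi_B$.
\State\label{t5} Return $\phi(X)=\sum_{v\in B}\beta_v(X\circ Q)$.
\end{algorithmic}
\end{algorithm}

\subsection{The analysis of Algorithm~\ref{alg:main}}
In the next three lemmas we assume $\lambda<k^2$. Then $\theta\le k\sqrt n$, and $k\ge\sqrt{C_0}$ is as large as we wish. The first two lemmas are uniform over all matrices that the algorithm might construct, so it does not matter that these matrices depend on the adversary.

\begin{lemma}[The low-rank part]\label{lem:low}
With high probability, every $P\in\K$ satisfies $\|EL^{1/2}\|_F\le Csk^{1/j}\sqrt{\log k}$, where $L$ is defined as in Algorithm~\ref{alg:test}.
\end{lemma}
\begin{proof}
Since $\tr L\le s$, the matrices $\Delta$ and $E^0_{S\times S}$ contribute at most $Cs$. So we may replace $E$ by the matrix $E'$ obtained from $E^0$ by zeroing the columns in $S$. Its entries are independent.

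Group the eigenvalues of $P-mm^\top$ above $\xi s$ dyadically. Counting $mm^\top$ as one more group, $L$ is a sum of $O(\log k)$ matrices $FF^\top$ with
\begin{equation}\label{eq:F}
F\in\R^{n\times r},\qquad r\le1/\xi,\qquad \|F\|^2\le2s/r,\qquad FF^\top\preceq P\text{ for some }P\in\K .
\end{equation}
It suffices to prove $\|E'F\|_F\le Csk^{1/j}$ for all such $F$.

Fix $r$ and $Z\in\R^{S\times r}$ with $\|Z\|_F=1$. Let $f(E')=\sup_F\ip{Z,E'F}$, with $F$ ranging over \eqref{eq:F}. Let $y_v\in\R^r$ be the coordinates of the projection of column $v$ of $E'$ onto an $r$-dimensional space containing the columns of $Z$. Put $z=\sum_vw_vy_v$. Then $f(E')^2\le\sup\pE\|z\|^2$, the supremum being over pseudo-expectations.

We claim that with probability at least $3/4$, the inequality
\begin{equation}\label{eq:mom}
\sum_v\ip{y_v,z}^j\le Cn\|z\|^j
\end{equation}
has a sum-of-squares proof in the variable $z$. First, $\Ex\ip{y_v,z}^j\le j!\,\|z\|^j$ has one. Indeed, we may subtract an independent copy from the column, because $(x+x')^j-x^j-jx^{j-1}x'$ is a nonnegative binary form and hence a sum of squares. The entries of the column are then independent, symmetric and in $[-1,1]$. Only squared monomials remain in the expansion, and we compare coefficients. Second, the tensor $\mathcal T=\sum_v(y_v^{\otimes j}-\Ex y_v^{\otimes j})$ has $\Ex\|\mathcal T\|_F^2\le Cnr^j\le Cn^2$, by the choice of $c_0$. The inequality $\ip{\mathcal T,z^{\otimes j}}\le\|\mathcal T\|_F\|z\|^j$ has a sum-of-squares proof, so the claim follows from Markov's inequality.

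Repeated Cauchy--Schwarz, together with $w_v^2=w_v$, now gives
\[
(\pE\|z\|^j)^2\le\pE\|z\|^{2j}=\pE\Big(\sum_vw_v\ip{y_v,z}\Big)^j\le s^{j-1}\pE\sum_v\ip{y_v,z}^j\le Cs^{j}k\,\pE\|z\|^j .
\]
Hence $\pE\|z\|^2\le Cs^2k^{2/j}$, and the median of $f$ is at most $Csk^{1/j}$.

The function $f$ is convex, and it is $\sqrt{2s/r}$-Lipschitz because $\|ZF^\top\|_F\le\|F\|$. By Talagrand's inequality it exceeds its median by $Cs$ with probability at most $e^{-3sr}$. Finish with a union bound over $r$ and over a $\frac12$-net of at most $5^{sr}$ matrices $Z$.
\end{proof}

Call a pair $(H,Q)$ \emph{spread} if the following hold:
\begin{itemize}
\item $H\succeq0$, $\tr H\le s$, and $H_{uu}\le1$ for all $u$;
\item $Q=\Ex xx^\top$ for some random $x\in\{0,\pm1\}^V$;
\item $\|H\|_F,\|Q\|_F\le16k^{-28}n$.
\end{itemize}

\begin{lemma}[The high-rank part]\label{lem:high}
With high probability, every spread pair satisfies:
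\begin{enumerate}
\item[(a)] $\sum_{v\in B}\beta_v(X^*\circ Q)\le C\sqrt\alpha\,ns$ for every $B\subseteq V$;
\item[(b)] at most $\alpha s$ vertices $v\in S$ have $\beta_v(H\circ Q)<-\sqrt\alpha\,s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b) it suffices to show $|\sum_{v\in B}\beta_v(H\circ Q)|\le C\alpha^2s^2$ for every $B\subseteq S$. So both parts concern a sum $\sum_{v\in B}\beta_v(M)$ with $M\succeq0$, $\tr M\le s$ and $\|M\|\le\alpha^8s$. Only entries of $Y$ at pairs touching $S$ occur in it. Let $\Lambda_B(M)$ be the same sum with the entries of $E^0$ in their place.

\emph{Removing the signal.} The difference $N=\delta\one_S\one_S^\top+\Delta$ satisfies
\[
\|NM^{1/2}\|_F\le\theta\|M\|^{1/2}+\|\Delta\|\sqrt s\le2\alpha^3\sqrt{ns},
\]
with $N^\top$ in place of $N$ in case (a). By \eqref{eq:basic}, the sums with the diagonal of $M$ included therefore differ by at most $C\alpha^3ns$. Each row and column of $N$ has $\ell_1$ norm at most $\theta+\alpha^3n\le2\alpha^3n$, and $|Y_{uv}^2-(E^0_{uv})^2|\le2|N_{uv}|$. So the diagonal terms also differ by at most $C\alpha^3ns=C\alpha^2s^2$. It remains to bound $\Lambda_B(M)$.

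We use two estimates. By \eqref{eq:basic}, $|\Lambda_B(M)|\le Cn\|M\|_*$ for all symmetric $M$, where $\|\cdot\|_*$ is the nuclear norm. For fixed $B$ and $M$, the quadratic form $\Lambda_B(M)$ has mean zero, and the Hanson--Wright inequality gives
\begin{equation}\label{eq:hw}
|\Lambda_B(M)|\le C\big(\sqrt{nt}\,\|M\|_F+t\|M\|\big)\quad\text{with probability at least }1-2e^{-t}.
\end{equation}
In each part we write $M$ as an average of matrices that have short descriptions.

\emph{Part (a).} Let $r=\lceil k\rceil$, and let the columns of $X\in\{0,\pm1\}^{S\times r}$ be independent copies of $x$ restricted to $S$. Then $X^*\circ Q=\Ex XX^\top/r$. The diagonal entries of $X^\top X$ are at most $s$, and the others have second moment at most $\|Q\|_F^2$. So $\|X\|^2\le2s$ except with probability $r^2\|Q\|_F^2/s^2\le\alpha$. The exceptional $X$ contribute at most $C\alpha ns$ to the average.

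For the other $X$, the matrix $XX^\top/r$ has spectral norm at most $2s/r$ and Frobenius norm at most $2s/\sqrt r$. There are at most $3^{sr}2^n=e^{O(n)}$ pairs $(X,B)$. So \eqref{eq:hw} with $t=Cn$ gives the bound $Cns/\sqrt k$ for all of them at once.

\emph{Part (b).} Let $r=\lceil k^9\rceil$, so that $\|H\|_F,\|Q\|_F\le n/r^3$. Take independent vectors $g_1,\dots,g_r\sim N(0,H)$ and, independently of them, independent copies $x_1,\dots,x_r$ of $x$. Let $\Phi$ have the $r^2$ columns $g_i\circ x_l/r$. Then $H\circ Q=\Ex\Phi\Phi^\top$.

The inner product $\ip{g_i\circ x_l,g_{i'}\circ x_{l'}}$ has second moment at most $\|H\|_F^2$ if $i\ne i'$, and at most $3\|Q\|_F^2$ if $i=i'$ and $l\ne l'$. Also $\|g_i\|^2$ has mean at most $s$ and variance $2\|H\|_F^2$. Hence, except with probability $C/r^2$,
\begin{equation}\label{eq:good}
\|\Phi\|^2\le2n/r^2\qquad\text{and}\qquad\max_i\|g_i\|^2\le2n .
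\end{equation}
By Cauchy--Schwarz, the exceptional samples contribute at most $Cns/r$ to the average.

Among all tuples $(g_i,x_l)$ satisfying \eqref{eq:good}, choose a net that matches the $x_l$ exactly and each $g_i$ to within $\sqrt n/r$. It has size $e^{O(nr\log r)}$ and does not depend on $(H,Q)$. Passing to the net changes $\Phi$ by at most $\sqrt n/r$ in Frobenius norm, and so changes $\Lambda_B(\Phi\Phi^\top)$ by at most $Cn^2/r$. On the net, $\|\Phi\Phi^\top\|_F\le2n/r$. Thus \eqref{eq:hw} with $t=Cnr\log r$ gives, for all net points and all $B$,
\[
|\Lambda_B(\Phi\Phi^\top)|\le Cn^2\sqrt{(\log r)/r}\le\alpha^4n^2=\alpha^2s^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Assume \eqref{eq:basic} and the conclusions of Lemmas~\ref{lem:low} and \ref{lem:high}. Let $P\in\K$ and $\phi=\textsc{Test}(P)$. Either some nonzero row $f$ of $P$ has $\ip{f,\one_S}\ge\omega\|f\|/2$, or $\phi(P)\ge\phi(X^*)+1$.
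\end{lemma}
\begin{proof}
We go through the lines at which \textsc{Test} can return. We use repeatedly that $\theta\ge k^{\eps/2}\alpha^{-1/4}\sqrt n$.

\emph{Line~\ref{t1}.} Here $\phi(P)>\omega s$. If there is no row $f$ as in the statement, then $\phi(X^*)\le\omega s/2$. In all later cases $\sum_u\|P_u\|\le\omega s$, and hence $\|m\|=\|P\one\|/s\le\omega$.

\emph{Line~\ref{t2}.} For any $B$ with $|S\setminus B|\le\alpha s$,
\begin{equation}\label{eq:psi}
\psi_B(X^*)^{1/2}=\big\|E^\top\one_{S\cap B}-\delta|S\setminus B|\one_S\big\|\le(\|E\|+\alpha\theta)\sqrt s\le\sqrt{C_1ns/2}.
\end{equation}
This defines $C_1$, and taking $B=V$ settles the case.

In all later cases $\sum_ue_u^2\le C_1ns$. Each of the three conditions for regularity then fails on a set of $m$-weight at most $s/8$. So $m(U_1)+m(U_2)\ge5s/8$.

\emph{Line~\ref{t3}.} By Cauchy--Schwarz and Lemma~\ref{lem:low},
\[
\phi(X^*)=\sum_{u\in U_1\cap S}\frac{\ip{E_u,L_u}}{\sqrt{L_{uu}}}\le\sqrt s\,\|EL^{1/2}\|_F\le Cs^{3/2}k^{\eps/4}\sqrt{\log k}.
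\]
Let $u\in U_1$. Row $u$ of $L-mm^\top$ is a projection of $P_u-m_um$. So $\|L_u\|\le\|P_u\|+2m_u\|m\|\le10\omega m_u$, and
\[
\delta\ip{P_u,L_u}\le80\,\theta\sqrt\alpha\,m_u^2\le0.4\,\theta m_uL_{uu}.
\]
Since $0\preceq L\preceq P$, we have $(YL)_{uu}\ge\theta L_{uu}-e_u\sqrt{L_{uu}}\ge0.9\,\theta L_{uu}$. Using $L_{uu}\ge25\alpha^{3/2}$, we get
\[
\phi(P)\ge\tfrac12\theta\sum_{u\in U_1}m_u\sqrt{L_{uu}}\ge\tfrac12\theta\alpha^{3/4}s\ge\tfrac12s^{3/2}k^{\eps/2}\ge\phi(X^*)+1 .
\]

\emph{Line~\ref{t4}.} Now $m(U_2)\ge3s/8$, and $H_{uu}\ge m_u/2\ge\alpha/16$ on $U_2$. On $U_2\times U_2$ we have $Q_{uv}=\frac2\pi\arcsin(H_{uv}/\sqrt{H_{uu}H_{vv}})$, so $|Q_{uv}|\le16k|H_{uv}|$. Since $\|H\|_F^2\le\xi s^2$, the pair $(H,Q)$ is spread. Lemma~\ref{lem:high}(b) gives $|S\setminus B|\le\alpha s$, and \eqref{eq:psi} applies.

\emph{Line~\ref{t5}.} Lemma~\ref{lem:high}(a) gives $\phi(X^*)\le C\sqrt\alpha\,ns$. Let $g,x$ be as in line~\ref{tq}, and put $y=m\circ x$. Then $\|y\|\le\omega$ and
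\[
\Ex\ip{g,y}=\sqrt{2/\pi}\sum_{u\in U_2}m_u\sqrt{H_{uu}}\ge c\sqrt\alpha\,s .
\]
Also $\Ex\|YD_Bg-\theta g\|^2=\psi_B(H)\le\psi_B(P)\le C_1ns$. By the symmetry of $Y$,
\[
\Ex\ip{g,D_BYy}=\Ex\ip{YD_Bg,y}\ge c\theta\sqrt\alpha\,s-\omega\sqrt{C_1ns}\ge\tfrac c2\theta\sqrt\alpha\,s .
\]
Since $\Ex\|g\|^2\le s$, it follows that $\Ex\|D_BYy\|^2\ge c\theta^2\alpha s$.

By the Schur product theorem, $L\circ Q\succeq mm^\top\circ Q=\Ex yy^\top$. Also $\tr(L\circ Q)\le200\sqrt\alpha\,s$, by the definition of $U_2$. Therefore
\[
\phi(P)=\sum_{v\in B}\beta_v(L\circ Q)+\sum_{v\in B}\beta_v(H\circ Q)\ge\big(c\theta^2\alpha s-200\sqrt\alpha\,ns\big)-\sqrt\alpha\,ns .
\]
This is at least $(ck^\eps-201)\sqrt\alpha\,ns$, which exceeds $\phi(X^*)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
For any set $I$, the rows in $I\cap S$ have second moment at most $Cn/|I\cap S|$ about $\delta\one_S$ in every direction. Let $\beta=|I\cap S|/|I|$. By Theorem~\ref{thm:mean}(a) and \eqref{eq:top}, $I$ yields a listed set $T$ with
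\begin{equation}\label{eq:seed}
\frac{|S\setminus T|}{s}\le\frac{C\log^2(2/\beta)}{\lambda k}\cdot\frac{n|I|}{|I\cap S|^2}.
\end{equation}
We show that some $I\in\mathcal I$ makes this at most $1/20$. If $\lambda\ge k^2$, then $I=V$ does, since also $\lambda\ge C_0$.

Suppose that $\lambda<k^2$. Every $\phi$ returned by \textsc{Test} has $\|\nabla\phi\|_F\le n^4$. So a round with $\phi(P)\ge\phi(X^*)+1$ decreases $\|P-X^*\|_F^2$ by at least $n^{-8}$. This quantity starts at no more than $n^2$. By Lemma~\ref{lem:sep}, in some round a nonzero row $f\ge0$ has $\ip{f,\one_S}\ge\omega\|f\|/2$.

Let $I_i$ be the set of its $i$ largest coordinates. Put $\kappa=\omega/\log k$ and $h(t)=\min(t,\kappa\sqrt t)$. If $|I_i\cap S|\le h(i)$ for all $i$, then summation by parts and Cauchy--Schwarz give
\[
\ip{f,\one_S}\le\|f\|\Big(\int_0^nh'(t)^2dt\Big)^{1/2}\le C\kappa\sqrt{\log k}\,\|f\|<\omega\|f\|/2 .
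\]
So some $I=I_i$ has $|I\cap S|^2/|I|\ge\kappa^2$, and then $\beta\ge\kappa/\sqrt n\ge1/k$. For this $I$, the bound \eqref{eq:seed} is at most $C\sqrt k\log^4k/\lambda\le1/20$.

By \eqref{eq:basic}, the hypothesis of Lemma~\ref{lem:prune} holds with $\gamma=1/20$ whenever $\lambda\ge C\log2k$. So some remaining set has $|T\cap S|\ge0.85s$. The last line of the algorithm estimates $\delta\one_S$ to within $C\sqrt{n/s}$. By \eqref{eq:top}, the output misses $O(s/\lambda)$ vertices of $S$.

For exact recovery, let $\bar\mu$ be the mean of the rows in $S$. If $\Delta=0$ and $\delta^2s\ge C_0\log n$, then $\|\bar\mu-\delta\one_S\|_\infty\le\delta/4$ with high probability. Suppose that $|T|=s$ and $|S\setminus T|\le e\le s/4$. Theorem~\ref{thm:mean}(b) estimates the mean of the rows in $T\cap S$ to within $C\sqrt{ne}/s$. By \eqref{eq:basic}, that mean is within $C\sqrt{ne}/s$ of $\bar\mu$. So thresholding the estimate at $\delta/2$ misclassifies at most $Ce/\lambda\le e/2$ vertices, and its top set misses at most that many. Repeating the last line $O(\log n)$ times, and halving $e$ each time, gives $S$.
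\end{proof}

Pruning the list of \emph{all} sets of size $s$ works whenever $\lambda\ge C\log2k$. So the exponential-time bound of \cite{SCV} persists in the perturbed model, and the obstruction in Theorem~\ref{thm:lower} is purely computational.

\section{The algorithm in sparse graphs}\label{sec:sparse}
Here $\Delta=0$ and $\theta=(a-b)\alpha$, and the hypothesis is $\theta^2\ge C_0a\sqrt k$. In particular $a\ge C_0k^{5/2}$. Put $\eps=\gamma/48$, $\xi=\eps/(10a^3)$ and $\Gamma=(Y^2)^\off$.

\subsection{The algorithm}
Let $C_2$ be a large absolute constant. Let $\K'$ be the convex set of symmetric matrices $P$, with diagonal $m$, that satisfy:
\begin{enumerate}
\item[(i)] $P\succeq mm^\top$, $m(V)=s$, and the vertices of degree above $2a$ have $m$-weight at most $\eps s$;
\item[(ii)] $\tr((Y-\theta I)^2P)\le C_2as$;
\item[(iii)] $\ip{\Gamma\circ P,Q}\le C_2\sqrt\alpha\,as+2\theta^2\|Q\|_F$ for every $Q\succeq0$ with diagonal entries at most $1$.
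\end{enumerate}
Finding the worst $Q$ in (iii) is a convex program, so we can optimize over $\K'$ in polynomial time.

Put $N=\lceil4/\xi^4\rceil$ and $\eta=\xi/\sqrt{2N}$. The algorithm explores a tree of depth $\lceil1/\eta^2\rceil$ whose nodes are vectors $t\in\R^V$, starting from $t=0$. At node $t$ it finds $P\in\K'$ that minimizes the Frobenius norm of
\[
M=P-mt^\top-tm^\top+tt^\top .
\]
The children of $t$ are the vectors $t\pm\eta\sqrt s\,v$, where $v$ is one of the top $N$ unit eigenvectors of $M$, or $t/\|t\|$ if $t\ne0$. Finally, the algorithm prunes the list of all sets $\Top(t)$ by Lemma~\ref{lem:prune}, with parameter $16\eps$. The tree has $\exp(a^{O(1)})$ nodes.

\subsection{The analysis}
\begin{lemma}\label{lem:feasible}
With high probability $\one_S\one_S^\top\in\K'$, and the hypothesis of Lemma~\ref{lem:prune} on $E$ holds with parameter $16\eps$.
\end{lemma}
\begin{proof}
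Let $E'$ be an $s\times n$ matrix of independent centered Bernoulli variables with parameters at most $p$. We first show that with high probability
\begin{equation}\label{eq:gram}
\ip{(E'E'^\top)^\off,Q}\le C\sqrt\alpha\,as\quad\text{for all $Q$ as in (iii)}.
\end{equation}
By Grothendieck's inequality it suffices to bound $x^\top(E'E'^\top)^\off y$ for sign vectors $x,y$. This is a sum of independent centered terms $g_v$, one for each column. Let $\kappa=\alpha a\ge k$, and let $d_v$ be the number of successes in column $v$.

On the event $d_v\le2\kappa$, the column has $\ell_1$ norm at most $3\kappa$. By Bernstein's inequality, its inner products with $x$ and $y$, restricted to this event, are subgaussian with variance proxy $O(\kappa)$. So $g_v1[d_v\le2\kappa]$ is subexponential with parameter $O(\kappa)$. With probability $1-8^{-s}$, the sum of these terms is within $C\kappa\sqrt{ns}=C\sqrt\alpha\,as$ of its mean.

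For all $x,y$, the remaining terms total at most $\sum_v(d_v+\kappa)^21[d_v>2\kappa]$ in absolute value. This sum has mean at most $Cn\kappa^2e^{-\kappa/6}\le Cs$, and it is $O(s)$ with high probability by Chebyshev's inequality. Its mean also bounds the mean of the truncated sum. A union bound over $x,y$ proves \eqref{eq:gram}.

Apply \eqref{eq:gram} to the block $S\times(V\setminus S)$ of $E$ and to the two triangular halves of $E_{S\times S}$. With high probability $\|E\|_F^2\le2as$ and $\|E_{S\times S}\|_F^2\le2\alpha as$. The columns in $S$ then contribute at most
\[
\|Y_{S\times S}Q_{S\times S}^{1/2}\|_F^2\le2\theta^2\|Q\|+C\sqrt\alpha\,as
\]
to the left side of (iii), and the other columns contribute at most $C\sqrt\alpha\,as$. This proves (iii). Taking $Q=\one\one^\top$ in \eqref{eq:gram} gives $\|E^\top\one_S\|^2\le Cas$, which is (ii). A vertex of $S$ has degree above $2a$ with probability at most $1/a\le\eps/2$, and (i) follows from the law of large numbers.

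Finally, fix $T$ of size $s$ and $I\subseteq S$ of size $\lceil\alpha s/16\rceil$. By Bernstein's inequality, $|\one_I^\top E\one_T|\ge16\eps\theta|I|$ has probability at most $2\exp(-c\eps^2\theta^2s/a)$. There are $\exp(O(s\log2k))$ pairs $(T,I)$, so with high probability this happens for none of them. That gives the hypothesis of Lemma~\ref{lem:prune}.
\end{proof}

The next lemma is deterministic. It says that a feasible point with small correlations is almost integral.

\begin{lemma}\label{lem:integral}
Let $P\in\K'$ and $\Sigma=P-mm^\top$. If $\|\Sigma\|_F\le\xi s$, then $\tr\Sigma\le3\eps s$.
\end{lemma}
\begin{proof}
Suppose not. Let $U$ be the set of vertices with $m_u\ge\eps\alpha$ and degree at most $2a$, and let $\Sigma_U=D_U\Sigma D_U$. Then $\tr\Sigma_U\ge\eps s$. For $g\sim N(0,\Sigma)$, constraint (ii) gives
\[
\Ex\ip{YD_Ug,g}=\Ex\ip{D_Ug,Yg}\ge\theta\eps s-\sqrt{C_2a}\,s\ge\theta\eps s/2 .
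\]
Hence $\ip{Y^2,\Sigma_U}\ge\eps^2\theta^2s/4$. The diagonal of $Y^2$ is at most $3a$ on $U$, so $\ip{\Gamma,\Sigma_U}\ge\eps^2\theta^2s/4-3as$.

Apply (iii) to the matrix with entries $Q_{uv}=\eps\alpha\Sigma_{uv}/(m_um_v)$ on $U\times U$ and zero elsewhere. The right side is at most $(C_2+1)\sqrt\alpha\,as$. The left side is
\[
\eps\alpha\Big(\ip{\Gamma,\Sigma_U}+\sum_{u,v\in U}\Gamma_{uv}\frac{\Sigma_{uv}^2}{m_um_v}\Big).
\]
The number of common neighbors of $u,v\in U$ is nonnegative, so $\Gamma_{uv}\ge-5a^2/n$. The last sum is therefore at least $-5a^2\xi^2s^2/(n\eps^2\alpha^2)\ge-s$. We conclude that $\eps^3\alpha\theta^2\le C\sqrt\alpha\,a$, which is false for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
At a node $t$ let $y=\one_S-t$. If one of the directions $v$ used at $t$ has $|\ip{v,y}|\ge\eta\sqrt s$, then $\|y\|^2$ is smaller by at least $\eta^2s$ at some child. So the tree contains a node where $\|y\|^2\le s$ and no direction has this property.

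At this node, Lemma~\ref{lem:feasible} and the optimality of $M$ give $y^\top My\ge\|M\|_F^2$, and hence $\|M\|_F\le s$. Splitting $M$ into its top $N$ eigenvalues and the rest,
\[
\|M\|_F^2\le y^\top My\le N\eta^2s^2+s^2/\sqrt N\le\xi^2s^2 .
\]
Since $M=\Sigma+(m-t)(m-t)^\top$, both $\|\Sigma\|_F$ and $\|m-t\|^2$ are at most $\xi s$. Lemma~\ref{lem:integral} gives $\|m\|^2=s-\tr\Sigma\ge(1-3\eps)s$. Thus
\[
\|y\|^2=s-\|t\|^2-2\ip{t,y}\le(3\eps+2\sqrt\xi+4\eta)s\le4\eps s .
\]
By \eqref{eq:top}, $\Top(t)$ misses at most $16\eps s$ vertices of $S$. Lemma~\ref{lem:prune} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\begin{conjecture}[Non-Gaussian component analysis]\label{conj}
For every $\kappa>0$ there is $c_1>0$ such that the following holds with $d=\lceil n^{1/2+\kappa}\rceil$. Let $\chi=\chi_n$ be a random variable with $\Ex\chi=\Ex\chi^3=0$, $\Ex\chi^2=1$ and $|\chi|\le n^{c_1}$, and let $n^{-c_1}\le\zeta\le1$. Let $z\in\R^n$ have independent entries distributed as $\sqrt{1-\zeta^2}\,\chi+\zeta N(0,1)$. Let $g$ be an $n\times d$ standard Gaussian matrix and $R$ a uniformly random orthogonal matrix. Then no polynomial-time algorithm distinguishes $\Phi=[z,g]R$ from an $n\times(d+1)$ standard Gaussian matrix with error $o(1)$.
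\end{conjecture}

Mao and Wein \cite{MW} conjecture this kind of hardness for a sparse Bernoulli--Gaussian vector. We need it for a different distribution with the same first three moments. The evidence consists of low-degree and statistical query lower bounds for moment-matching distributions \cite{MW,DH,DKS}. The noise $\zeta$ is there to exclude the known lattice attacks \cite{ZSWB}.

\subsection{A few rows cannot see the top of the spectrum}
Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. A standard Gaussian in $\mathbb S$ has off-diagonal variance $1/2$. Fix $S$ with $s\le n/2$, and let $\Pi$ be the projection on $\mathbb S$ that zeroes the entries not touching $S$. The group $SO(n)$ acts on $\mathbb S$ by conjugation, and hence on $\mathbb S^{\otimes j}$. We write this action as $O\cdot T$, and $O$ is always Haar distributed. Constants below may depend on $j$, $J$ and $K$, and $n$ is large.

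\begin{lemma}\label{lem:restrict}
Every $T\in\mathbb S^{\otimes j}$ satisfies $\Ex\|\Pi^{\otimes j}(O\cdot T)\|_F^2\le C\alpha^{j/2}\|T\|_F^2$.
\end{lemma}
\begin{proof}
For $M\in\mathbb S$ we have $\|\Pi M\|_F^2\le2\|D_SM\|_F^2$, and this inequality tensorizes. So it suffices to show $\|\Ex Q^{\otimes j}\|\le C\alpha^{j/2}$, where $Q$ is a uniformly random projection of rank $s$.

Take $Q$ to be the projection onto the range of an $n\times s$ Gaussian matrix $Z$. Then $ZZ^\top\succeq\sigma_{\min}(Z)^2Q$. The least singular value is independent of $Q$, and it is at least $c\sqrt n$ with high probability. Thus $\Ex Q^{\otimes j}\preceq Cn^{-j}\Ex(ZZ^\top)^{\otimes j}$.

Wick's formula writes $\Ex(ZZ^\top)^{\otimes j}$ as a sum over pairings of the $j$ row indices and the $j$ column indices. Consider a pairing with $i\le j/2$ row--row pairs. It also has $i$ column--column pairs, and it defines an operator of norm $n^i$. Its coefficient is $s$ raised to the number of cycles that it forms with the identity pairing. Each cycle has equally many row--row and column--column pairs, so there are at most $j-i$ cycles. The term therefore has norm at most $n^is^{j-i}\le n^j\alpha^{j/2}$.
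\end{proof}

\begin{lemma}\label{lem:stein}
Let $f$ be $1$-Lipschitz, let $G$ be a standard Gaussian in $\mathbb S$, and let $F(M)=\Ex f(\Pi(M+G))$. Put $\tau=\alpha^{1/4}/\sqrt n$. For every fixed $J$ and all $M,D\in\mathbb S$,
\[
|\Ex\ip{O\cdot D,\nabla F(O\cdot M)}|\le C\sum_{1\le\ell\le j\le J}\tau^j\|M\|^{j-\ell}\,|\tr(DM^{\ell-1})|+C(\tau\|M\|)^J\|D\|_F .
\]
\end{lemma}
\begin{proof}
The tensor $\nabla^jF$ lies in the range of $\Pi^{\otimes j}$. Its entries are Hermite coefficients of $\nabla f$, so $\|\nabla^jF\|_F\le\sqrt{(j-1)!}$ by Bessel's inequality.

Let $\Omega$ range over the matrices $e_ue_v^\top-e_ve_u^\top$ with $u<v$, acting on tensors by the derivative of the group action. The operator $\mathcal C=-\sum_\Omega\Omega^2$ is positive semidefinite, and its kernel is the space of invariant tensors. Its nonzero eigenvalues are at least $cn$, by the Poincar\'e inequality on $SO(n)$. With $\mathcal C^+$ its pseudoinverse, define
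\[
D_1=D,\qquad D_{j+1}=\sum_\Omega(\Omega\cdot\mathcal C^+D_j)\otimes(\Omega M-M\Omega),\qquad\bar D_j=\Ex\,O\cdot D_j .
\]
Write $D_j=\bar D_j+\mathcal C\mathcal C^+D_j$ and integrate by parts along the curves $Oe^{t\Omega}$. With all derivatives of $F$ evaluated at $O\cdot M$, this gives
\begin{equation}\label{eq:rec}
\Ex\ip{O\cdot D_j,\nabla^jF}=\ip{\bar D_j,\Ex\nabla^jF}+\Ex\ip{O\cdot D_{j+1},\nabla^{j+1}F}.
\end{equation}
We have $\sum_\Omega\|\Omega\cdot\mathcal C^+D_j\|_F^2=\ip{D_j,\mathcal C^+D_j}\le C\|D_j\|_F^2/n$. The map $(x_\Omega)\mapsto\sum_\Omega x_\Omega(\Omega M-M\Omega)$ has norm at most $3\|M\|$. Hence
\begin{equation}\label{eq:Dj}
\|D_j\|_F\le C(\|M\|/\sqrt n)^{j-1}\|D\|_F .
\end{equation}

We claim that the invariant part satisfies the better bound
\begin{equation}\label{eq:inv}
\|\bar D_j\|_F\le Cn^{-j/2}\sum_{\ell\le j}\|M\|^{j-\ell}|\tr(DM^{\ell-1})| .
\end{equation}
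Fix an invariant unit tensor $T$. Then $\ip{D_j,T}$ is an invariant polynomial, linear in $D$ and homogeneous of degree $j-1$ in $M$. For $n>2j$, the first fundamental theorem of invariant theory shows that it equals $\tr(D\,h(M;a_1,\dots,a_{j-1}))$, where $a_i=\tr(M^i)/n$. Here $h(x;a)$ is a polynomial that is homogeneous of degree $j-1$ when $a_i$ is given degree $i$.

Let $\nu$ be the empirical measure of any $n$ points in $[-1,1]$, and let $a(\nu)$ be its moments. Applying \eqref{eq:Dj} to a matrix $M$ with this spectrum and to $D=h(M;a(\nu))$ gives $\int h(x;a(\nu))^2d\nu\le Cn^{-j}$.

This forces the coefficients of $h$ to be $O(n^{-j/2})$. Otherwise, normalizing and passing to a limit as $n\to\infty$ would give a nonzero polynomial $h^*$ with $\int h^*(x;a(\nu))^2d\nu=0$ for every probability measure $\nu$ on $[-1,1]$. Then $h^*(\cdot\,;a(\nu))=0$ whenever $\nu$ has full support. The moment vectors of such measures contain an open set, so $h^*=0$, a contradiction. This proves \eqref{eq:inv}.

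Finally, sum \eqref{eq:rec} over $j\le J$ and apply Lemma~\ref{lem:restrict} to each $\bar D_j$ and to $D_{J+1}$.
\end{proof}

\begin{lemma}[Hiding $d$ large eigenvalues]\label{lem:hide}
Fix $K$, and let $\vartheta\ge1$ satisfy $d\vartheta^K=o(n)$ and $\vartheta\alpha^{1/4}\le n^{-\Omega(1)}$. Let $G_1,G_2$ be standard Gaussians in $\mathbb S$ and let $g$ be an $n\times d$ standard Gaussian matrix, all independent. Put $W=G_1/\sqrt n$. One can efficiently compute from $(n,d,\vartheta)$ a polynomial $\psi$ such that
\[
Z=\sqrt n\,\big(W+\psi(W)+\vartheta gg^\top/n\big)+G_2
\]
can be coupled with a copy $Z'$ of $G_1+G_2$ so that $\Ex\|\Pi(Z-Z')\|_F\le C\big(1+d(\vartheta\alpha^{1/4})^{K+1}\big)$.
\end{lemma}
\begin{proof}
For $x\in\R^K$ and $t\in[0,1]$ let
\[
N=W+\sum_{i=0}^{K-1}x_iW^i+t\vartheta gg^\top/n,\qquad\mu_\ell(x,t)=\tfrac1n\Ex\tr N^\ell\quad(1\le\ell\le K).
\]
The norms of $W$ and $gg^\top/n$ have bounded moments, and every product containing $gg^\top$ has rank at most $d$. So for $\|x\|\le1$,
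\[
\partial_t\mu_\ell=O(d\vartheta^K/n),\qquad\partial_{x_i}\mu_\ell=\ell\int y^{\ell-1+i}\,d\sigma(y)+O(\|x\|)+o(1),
\]
where $\sigma$ is the limiting semicircle law of $W$. Its Hankel matrix of moments is invertible. Hence there is a path $x(t)$, $0\le t\le1$, with $x(0)=0$ and $\|\dot x\|=O(d\vartheta^K/n)$, along which every $\mu_\ell$ is constant. Let $\psi$ have coefficients $x(1)$. By Wick's formula the $\mu_\ell$ are explicit polynomials, so $x(1)$ can be computed to inverse-polynomial precision.

Along the path, $\tr(\dot NN^{\ell-1})$ has mean zero for $\ell\le K$. For $\ell>K$ its mean is $O(d\vartheta^\ell+n\|\dot x\|)=O(d\vartheta^\ell)$. Its gradient in $(G_1,g)$ has mean square $O(\vartheta^{2\ell})$, so its variance is $O(\vartheta^{2\ell})$ by the Gaussian Poincar\'e inequality. Also $\|N\|/\vartheta$ and $\|\dot N\|/\vartheta$ have bounded moments.

The law of $(N,\dot N)$ is invariant under conjugation. Let $f$ and $F$ be as in Lemma~\ref{lem:stein}, and put $b=\vartheta\alpha^{1/4}$. That lemma and Cauchy--Schwarz give
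\[
\Big|\frac{d}{dt}\Ex F(\sqrt n\,N)\Big|\le C\big(b+d\,b^{K+1}+n\vartheta b^J\big).
\]
Choose the constant $J$ so that the last term is at most $1$. Integrate over $t$ and apply Kantorovich duality.
\end{proof}

\subsection{The reduction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=n^{-c}$, $\vartheta=\rho^{-1/4+\eps/2}$ and $\kappa=\eps/4$. Let $K$ be the least integer with $\rho^{\eps K/2}\le n^{-\kappa}\rho^{10}$. For small $c$ we have $\vartheta^K\le n^{1/4}$, and so $d\vartheta^K=o(n)$. When $\alpha=\Theta(\rho)$, the bound of Lemma~\ref{lem:hide} is $O(\rho^{10}\sqrt n)$.

\emph{The hidden vector.} Let $t=\rho^{-20}$. Let $\chi_0$ equal $1$ with probability $\rho$, equal $-t$ with probability $\pi$, and equal $0$ otherwise. For $\pi\le2\rho/t^3$ its third central moment is $\rho-\pi t^3+O(\rho^2)$, which vanishes for some $\pi$ in this range. Fix that $\pi$. Let $\sigma^2=(1+o(1))\rho$ be the variance of $\chi_0$, and take $\chi=(\chi_0-\Ex\chi_0)/\sigma$ and $\zeta=\rho^{10}$. Conjecture~\ref{conj} applies when $c$ is small.

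Let $S$ be the set of coordinates where $\chi_0=1$, and let $z^0=(\one_S-\rho\one)/\sigma$. With high probability $s=(1+o(1))\rho n$ and $\|z-z^0\|=O(\rho^{10}\sqrt n)$. We condition on such a $z$.

\emph{The graph.} Put $\mu=\vartheta(1-\rho)/(\sigma^2\sqrt n)$, and let $\mathcal N$ be the standard normal distribution function. Given $\Phi$, sample $G_1,G_2$ and compute
\[
X=\sqrt n\,\big(W+\psi(W)+\vartheta\Phi\Phi^\top/n\big)+G_2 .
\]
Include each edge $uv$ independently with probability $\mathcal N(X_{uv}+\rho\mu)$.

In the planted case $X=\vartheta zz^\top/\sqrt n+Z$, with $Z$ as in Lemma~\ref{lem:hide} and independent of $z$. Compare this with $X'=\vartheta z^0(z^0)^\top/\sqrt n+Z'$. For pairs $uv$ with $u\in S$, the variables $X'_{uv}+\rho\mu$ are independent with law $N(\mu1[v\in S],1)$. So rounding $X'$ gives exactly the random edges of Definition~\ref{def:model}, with $q=1/2$ and $p=\mathcal N(\mu/\sqrt2)$. Here $(p-q)^2n=\Theta(\vartheta^2/\rho^2)=\Theta(\rho^{-5/2+\eps})$.

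By Markov's inequality, $\|\Pi(X-X')\|_F\le\rho^9\sqrt n$ with high probability. Round $X$ and $X'$ with the same uniform variables, and let $\Delta$ be the difference of the results on the rows in $S$. Given $X$ and $X'$, its entries are independent up to symmetry, and $\Delta_{uv}\ne0$ with probability at most $|X_{uv}-X'_{uv}|$. These probabilities sum to at most $\rho^9n$ along each row and column. By the matrix Bernstein inequality, with high probability
\[
\|\Delta\|\le\rho^9\sqrt n+C\sqrt{\rho^9n\log n}+C\log n\le\alpha^3\sqrt n .
\]
Consider the adversary that sees the random edges and samples our graph from its conditional law under this coupling, omitting the flips if the bound fails. It is a valid adversary in the perturbed model, and its output is within $o(1)$ of our graph in total variation.

\emph{The test.} Run the supposed algorithm for every $s\in[\rho n/2,2\rho n]$, stopping it at its time bound. Answer ``planted'' if some output $T$ has $|T|\le2\rho n$ and $\|\Phi^\top\one_T\|^2\ge\rho n^2/10$.

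In the planted case, a set with $|T\triangle S|\le s/2$ has $\|\Phi^\top\one_T\|\ge\ip{z,\one_T}\ge(\frac12-o(1))\sqrt\rho\,n$, so the test accepts with high probability. If $\Phi$ is Gaussian, a union bound shows that with high probability every $T$ with $|T|\le2\rho n$ has
\[
\|\Phi^\top\one_T\|^2\le C\rho n(d+\rho n\log n)=o(\rho n^2).
\]
So the test has error $o(1)$, contradicting Conjecture~\ref{conj}.
\end{proof}

\section{Conclusion}\label{sec:conc}
Small clusters do not change the exponent of the signal needed to find a large community efficiently. An adversarial remainder changes it from $2$ to at most $5/2$ in the regimes above, and to exactly $5/2$ in the dense perturbed model if Conjecture~\ref{conj} holds. Several questions remain.
\begin{enumerate}
\item Our lower bound uses dense graphs and a small perturbation of the edges at $S$. We have not proved it for $\Delta=0$ or for constant degrees.
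\item Theorem~\ref{thm:dense} needs $\alpha\ge n^{-c_0}$ for a small $c_0$, and the running time in Theorem~\ref{thm:sparse} is exponential in a power of the degree. Is there one polynomial-time algorithm with exponent $5/2$ for all sizes and densities?
\item An adversary who may freely delete edges leaving $S$ destroys the near-orthogonality on which our algorithms rest. Our results do not determine the exponent in that model.
\end{enumerate}

\end{document}
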